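\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{latexsym}

\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}

\title{The Number of Long-Lived Metastable States\\ in Stochastic Replicator Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent \textbf{Abstract:} We ask how many metastable states of the stochastic replicator dynamics of Avrachenkov and Borkar can last for a time $e^{h/\epsilon^2}$ at noise level $\epsilon$. We count them by the eigenvalues of the negative generator that do not exceed $e^{-h/\epsilon^2}$. Fix an integer $r\ge1$ and $h$ with $\frac{1}{4(r+2)}<h<\frac{1}{4(r+1)}$. For small $\epsilon$, uniformly in the number $n$ of species, every symmetric payoff matrix with entries in $[0,1]$ gives $O(n^r)$ such eigenvalues. Graphs of Ruzsa--Szemer\'edi type give $n^{r-o(1)}$ of them when $n\epsilon^2$ is below a constant. The maximum over all $n$ is $\epsilon^{-2r+o(1)}$. For the clique game $A+\frac12I$ the same statements hold with $\frac{1}{8(r+1)}<h<\frac1{8r}$. In that game, for $r\ge2$ and small $n\epsilon^2$, the count is also $o(n^r)$, so the error term in the exponent cannot be removed.\\

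\noindent \textbf{Key words:} stochastic replicator dynamics; metastable states; small eigenvalues; standard quadratic programs; Ruzsa--Szemer\'edi problem\\

\noindent \textbf{MSC:} Primary: 91A22 Secondary: 60J60; 05C35; 90C20

\section{Introduction}

Avrachenkov and Borkar \cite{AB} proposed a noisy replicator dynamics for potential games in which the square roots of the population shares follow a Langevin equation on a sphere. At noise level $\epsilon$, crossing a barrier of height $2h$ in the potential takes a time of order $e^{h/\epsilon^2}$. Their main example is the game with payoff matrix $A+\frac12I$, where $A$ is the adjacency matrix of a graph on $n$ vertices. Its stable states are the maximal cliques \cite{Bomze}. Theorem~4.1 of \cite{AB} bounds the exit exponent of each of these states by a number below $\frac12$. The authors observe that barriers therefore stay moderate while stable states multiply, and they ask about the deepest well and about the dependence of the mixing time on $n$.

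That bound treats the states one at a time. One expects a much stronger bound when many states are required to be long-lived together. We determine how much stronger it can be, by proving such a bound and constructing examples that attain its exponent.

With no condition on depth, the number of stable states can be exponential in $n$. A graph can have $3^{n/3}$ maximal cliques \cite{MM}, and general symmetric games can have still more strict local maxima \cite{BCV}, \cite{BSU}. For a fixed potential, deep wells correspond to exponentially small eigenvalues of the generator \cite{FW}, \cite{HKS}, \cite{Miclo}, \cite{BGK}. These results do not say how many deep wells there can be, and they keep the dimension fixed. In high dimension, Koehler, Lee and Vuong \cite{KLV} bound the number of small eigenvalues for mixtures and for Ising models of approximately low rank. We make no assumption on the rank. Approximation by profiles of small support, as in Bomze and de~Klerk \cite{BdK}, suggests that the number of deep wells is $n^{O(1/h)}$. To our knowledge, neither the exact exponent nor a bound of this kind at positive noise was known.

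Our results are the following. Fix $\alpha\in[0,1)$, and consider symmetric payoff matrices with entries in $[0,1]$ and diagonal entries at least $\alpha$. The value $\alpha=0$ allows all symmetric matrices with entries in $[0,1]$, and $\alpha=\frac12$ covers the clique game. Put
$$h_r:=\frac14\Big(2+\frac{r}{1-\alpha}\Big)^{-1},\qquad r=0,1,2,\dots,$$
and call an eigenvalue of the negative generator \emph{slow} if it is at most $e^{-h/\epsilon^2}$.
\begin{itemize}
\item[(a)] If $h>h_r$ and $\epsilon$ is below a threshold independent of $n$, there are $O(\min(n,\epsilon^{-2})^r)$ slow eigenvalues (Theorem 4.1).
\item[(b)] If $r\ge1$ and $h<h_{r-1}$, there are graphs for which $A+\alpha I$ has $n^re^{-O(\sqrt{\log n})}$ slow eigenvalues whenever $n\epsilon^2$ is below a constant (Theorem 5.1). For $h_r<h<h_{r-1}$, the maximum over games of all sizes is thus $\epsilon^{-2r+o(1)}$. The worst relaxation time is $e^{(1/8+o(1))/\epsilon^2}$ (Corollary 5.1).
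\item[(c)] For the clique game with $r\ge2$, $h>h_r$ and $n\epsilon^2$ small, the count is $o(n^r)$ (Theorem 5.2).
\item[(d)] For the number of deep wells, the upper bound $O(n^r)$ extends to non-quadratic potentials whose Hessians obey the same entrywise bounds (Theorem 3.1).
\end{itemize}

Several ingredients are borrowed. The graphs in (b) are a lattice version of those of Gowers and Janzer \cite{GJ}, which generalize the constructions of Behrend \cite{Behrend} and Ruzsa and Szemer\'edi \cite{RS}. What we add is the barrier estimate for these graphs and the proof that no game has a larger exponent. The use of the removal lemma in (c) follows \cite{RS}, \cite{GJ}; see \cite{BDPT} for a related argument on the diameter of reconfiguration graphs. Our rounding of profiles combines the mass shifting of Motzkin and Straus \cite{MS} with pipage rounding \cite{AS}. The analysis at positive noise uses a covering of the set of payoff vectors in the spirit of \cite{Althofer}, \cite{CD}, the Gaussian rotation of Maurey and Pisier \cite{Pisier}, and a spectral form of weak regularity \cite{FK}.

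Section~2 fixes the model and two ways of counting. Section~3 bounds the number of deep wells, and Section~4 the number of slow eigenvalues. Section~5 turns to graphs and shows that both bounds have the right exponent. Section~6 lists what remains open.

\section{Stochastic replicator dynamics and its long-lived states}

\subsection{The dynamics}

Let $n\ge2$. Write $P^n$ for the probability simplex and $S^n$ for the unit sphere in $\R^n$. Squares, square roots, products and inequalities of vectors are taken coordinatewise, and $|\cdot|$ is the Euclidean norm. For a nonempty set $C$ of species, $x_C$ is the uniform distribution on $C$.

Let $\M^n_\alpha$ be the set of symmetric $n\times n$ matrices with entries in $[0,1]$ and diagonal entries at least $\alpha$. For $M\in\M^n_\alpha$ the potential is $F(x)=\frac12x^TMx$. Put $\tilde F(y)=F(y^2)$. The population profile is $x(t)=y(t)^2$, where $y(\cdot)$ is the diffusion on $S^n$ with the generator
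$$\mathcal L=\frac14\nabla^*\tilde F\cdot\nabla^*+\frac{\epsilon^2}{2}\Delta_S$$
of \cite[Section 3]{AB}. Here $\nabla^*$ and $\Delta_S$ are the spherical gradient and Laplacian. We use the notation
$$f:=2F,\qquad \beta:=\frac1{4\epsilon^2},\qquad \mu(dy):=e^{\beta f(y^2)}\kappa(dy),$$
where $\kappa$ is the uniform probability measure on $S^n$. Note that $e^{h/\epsilon^2}=e^{4h\beta}$. The operator $\mathcal L$ is symmetric in $L^2(\mu)$, and the Rayleigh quotient of $-\mathcal L$ is
\begin{equation}\label{rayleigh}
\frac{\epsilon^2}{2}\,\frac{\int|\nabla^*g|^2d\mu}{\int g^2d\mu}.
\end{equation}

\noindent \textbf{Remark:} We take $\mathcal L$ as the definition of the model. Its invariant density is proportional to $e^{\tilde F/(2\epsilon^2)}$. This agrees with the exit time formula of \cite{AB}, although Theorem 3.3 there prints $8\epsilon^2$. Also, $\mathcal Ly_i^2$ is the replicator drift plus a mutation term $\epsilon^2(1-nx_i)$, which is missing from the It\^o equations displayed in \cite{AB}. We do not use those equations.

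\subsection{Two ways of counting}

Functions of the profile $x$ correspond to functions on $S^n$ that are even in each coordinate. We simply call these \emph{even}. Let $0=\lambda_1<\lambda_2\le\cdots$ be the eigenvalues of $-\mathcal L$ on even functions, and for $h>0$ put
$$N(M,\epsilon,h):=\#\{j:\lambda_j\le e^{-h/\epsilon^2}\}.$$

For a relatively open $D\subset P^n$, let $\lambda(D)$ be the infimum of (\ref{rayleigh}) over nonzero smooth even $g$ supported in $\{y:y^2\in D\}$. We call $1/\lambda(D)$ the \emph{lifetime} of $D$. For a regular connected domain, it is the mean exit time from the quasi-stationary distribution. By the min-max principle, a family of disjoint sets with lifetimes at least $e^{h/\epsilon^2}$ has at most $N(M,\epsilon,h)$ members.

The second count depends only on the potential, which may be any continuous function. Call $x,x'\in P^n$ \emph{$h$-separated} if every continuous path between them in $P^n$ contains a point where
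$$f\le\min(f(x),f(x'))-4h.$$
Let $W(F,h)$ be the largest size of a pairwise $h$-separated set. It counts the wells with barrier at least $2h$ in $F$. We use wells because the process leaves the domain of attraction of $x_C$ as soon as one species of $C$ touches zero, even if it then returns directly to $x_C$.

Finally, put
$$\delta_r:=4h_r=\Big(2+\frac r{1-\alpha}\Big)^{-1},\qquad \sigma_r:=1-2\delta_r .$$
Thus $\delta_0=\frac12$, and for $r\ge1$,
\begin{equation}\label{opt}
\min_{t\in\R}\Big\{\frac{(1-\alpha)t^2}{r}+\frac{(1-t)^2}{2}\Big\}=\delta_r,\quad\mbox{attained at }t=\sigma_r .
\end{equation}
This minimization appears in both the upper and the lower bound, which is why they match.

\section{Rounding of profiles and the number of deep wells}

In this section $F$ is any function that is $C^2$ near $P^n$ and whose Hessian belongs to $\M^n_\alpha$ at each point of $P^n$. Thus $0\le\partial_i\partial_jf\le2$ and $\partial_i^2f\ge2\alpha$.\\

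\noindent \textbf{Lemma 3.1} (i) If $x,x'\in P^n$ and $\|x-x'\|_1\le2b$, then
$$f((1-t)x+tx')\ge(1-t)f(x)+tf(x')-\frac{b^2}2,\qquad 0\le t\le1 .$$
(ii) Let $r\ge1$ and $x=u+w\in P^n$, with $u,w\ge0$ and $\|w\|_1=\ell>0$. There are indices $i_1,\dots,i_r$, not necessarily distinct, and a path in $P^n$ from $x$ to
$$\hat x:=u+\frac\ell r(e_{i_1}+\dots+e_{i_r})$$
whose points $z$ all satisfy $z\ge u$ and $f(z)>f(x)-(1-\alpha)\ell^2/r$.\\

\noindent \textbf{Proof:} (i) The positive and negative parts of $x'-x$ each have mass at most $b$. The Hessian of $f$ has entries in $[0,2]$, so the second derivative in $t$ is at most $4b^2$. Hence $f$ falls below its chord by at most $2b^2t(1-t)\le b^2/2$.

(ii) Start with $z_1=\dots=z_r=w/r$ and consider
$$\Phi(z_1,\dots,z_r):=f\Big(u+\sum_jz_j\Big)+(1-\alpha)\sum_j|z_j|^2 .$$
Suppose that some $z_j$ has two positive coordinates $k,l$. When $z_j$ moves in the direction $e_k-e_l$, the second derivative of $\Phi$ is at least $4\alpha-4+4(1-\alpha)=0$. So in one of the two directions $\Phi$ does not decrease until one of these coordinates vanishes. Repeat this until each $z_j$ has a single positive coordinate, necessarily equal to $\ell/r$. The sum $\sum_j|z_j|^2$ is positive at the start and never exceeds $\ell^2/r$. Therefore $z=u+\sum_jz_j$ traces a path as required. \hfill $\Box$

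\bigskip

\noindent \textbf{Theorem 3.1} If $F$ is as above, $r\ge1$ and $h\ge h_r$, then
$$W(F,h)\le\binom{n+r-1}{r}.$$

\noindent \textbf{Proof:} For each $x\in P^n$, apply Lemma 3.1(ii) with $w=\sigma_rx$, and label $x$ by the multiset $\{i_1,\dots,i_r\}$. If $x,x'$ have the same label, then $\hat x-\hat x'=(1-\sigma_r)(x-x')$. Join the two rounding paths by the segment from $\hat x$ to $\hat x'$. By Lemma 3.1(i) and (\ref{opt}), on the resulting path
$$f>\min(f(x),f(x'))-\frac{(1-\alpha)\sigma_r^2}{r}-\frac{(1-\sigma_r)^2}{2}=\min(f(x),f(x'))-4h_r .$$
Thus $h$-separated points have different labels. \hfill $\Box$

\section{Small noise analysis for any number of species}

We return to $f(x)=x^TMx$ with $M\in\M^n_\alpha$. When $n$ is comparable with $\beta$, entropy changes the barriers at leading order, and Theorem 3.1 is not enough. The relevant function on the relative interior of $P^n$ is then
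$$\Psi(p):=f(p)+H(p),\qquad H(p):=\frac1{2\beta}\sum_i\log p_i .$$
We first show that paths for $\Psi$ control the spectrum, and then construct such paths.

In Lemmas 4.1 and 4.2 we assume $n\le12\beta$ and let $\beta\to\infty$. We write $A\preceq B$ for $A\le e^{o(\beta)}B$. All $o(\cdot)$ terms in these lemmas depend on $\beta$ alone. Put $\rho:=1/\log\beta$, and define the seminorm
$$\|u\|_M:=\max(\|Mu\|_\infty,|\1^Tu|)\le\|u\|_1 .$$
Since $f(x)-f(p)=(x+p)^TM(x-p)$, we have
\begin{equation}\label{lip}
|f(x)-f(p)|\le3\|x-p\|_M\quad\mbox{if }p\in P^n,\ x\ge0,\ \|x-p\|_M\le1 .
\end{equation}
For $p\in P^n$ and a vector $q\ge0$, let
$$B(p,t):=\{y\in\R^n:\|y^2-p\|_M\le t\},\qquad V(q):=\prod_i(2\pi eq_i)^{1/2}.$$

\noindent \textbf{Lemma 4.1} The following hold for every $p\in P^n$.
\begin{itemize}
\item[(i)] $V(p)\preceq\mathrm{vol}\,B(p,\rho)$.
\item[(ii)] There is a point $p^*>0$ in $P^n$ with $\|p^*-p\|_M\le2\rho$ and $\mathrm{vol}\,B(p,\rho)\preceq V(p^*)$.
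\item[(iii)] For every even $g\in C^1(\R^n\setminus\{0\})$ there is a number $m_p$ with
$$\int_{B(p,3\rho)}(g-m_p)^2dy\ \preceq\ \int_{B(p,4\rho)}|\nabla g|^2dy .$$
\end{itemize}

\noindent \textbf{Proof:} We begin with two constructions.

\emph{A random vector.} Given $q>0$ with $\|q\|_1\le2$, let $L:=\{i:q_i>\beta^{-1/2}\}$ and let $J$ be its complement. Then $|L|\le2\sqrt\beta$. Let $Y$ have independent coordinates, with $Y_i\sim N(0,q_i)$ for $i\in J$, and $Y_i$ uniform on $[\sqrt{q_i},\sqrt{q_i}+1/\beta]$ for $i\in L$. Put $Q(y):=\sum_{i\in J}y_i^2/q_i$. With probability $1-o(1)$,
\begin{equation}\label{good1}
\|Y^2-q\|_M\le\rho/2,\qquad |Q(Y)-n|\le\beta^{2/3}.
\end{equation}
Indeed, the coordinates in $L$ contribute $O(\beta^{-1/2})$ to the seminorm. For $a\in[0,1]^n$, the weights $a_iq_i$, $i\in J$, have maximum at most $\beta^{-1/2}$ and sum of squares at most $2\beta^{-1/2}$. Bernstein's inequality for chi-square variables gives
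$$P\Big(\Big|\sum_{i\in J}a_i(Y_i^2-q_i)\Big|>\rho/4\Big)\le2e^{-c_0\rho^2\sqrt\beta}$$
with an absolute $c_0>0$. Take a union bound over $\1$ and the $n$ rows of $M$. The second part of (\ref{good1}) follows from Chebyshev's inequality, since $Q(Y)$ has mean $n-|L|$ and variance at most $24\beta$.

Similarly, for each fixed $y$ with $|y|^2\le2$ and $Q(y)\le n$, with probability $1-o(1)$,
\begin{equation}\label{good2}
\|(yY)_J\|_M\le\rho/2,\qquad\Big|\sum_{i\in J}y_iY_i/q_i\Big|\le\beta^{2/3}.
\end{equation}
Here $(yY)_J$ has its coordinates in $L$ set to zero. The sums involved are centered Gaussian, with variances at most $2\beta^{-1/2}$ in the first part and at most $n$ in the second.

\emph{A center.} For $0<t\le1$, the set $\{x\ge0:\|x-p\|_M\le t\}$ is compact and convex, and contains a positive vector. Let $q$ maximize $\sum_i\log q_i$ on it. The first order condition gives
\begin{equation}\label{center}
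\sum_iy_i^2/q_i\le n\quad\mbox{for all }y\in B(p,t).
\end{equation}

(i) We may assume $p>0$. Build $Y$ from $q=p$. The set where (\ref{good1}) holds is contained in $B(p,\rho)$ and has probability at least $\frac12$. On it, the density of $Y$ is at most
$$\beta^{|L|}e^{(\beta^{2/3}-n)/2}\prod_{i\in J}(2\pi p_i)^{-1/2}\ \preceq\ 1/V(p).$$

(ii) Take the center $q$ for $t=\rho$. By (\ref{center}), the density of $N(0,\mathrm{diag}(q))$ is at least $1/V(q)$ on $B(p,\rho)$. Hence $\mathrm{vol}\,B(p,\rho)\le V(q)$. The point $p^*:=q/\|q\|_1$ satisfies $\|p^*-q\|_1\le\rho$ and $V(q)\le(1+\rho)^{n/2}V(p^*)$.

(iii) Build $Y$ from the center $q$ for $t=3\rho$, and let $m_p$ be a median of $g(Y)$. By evenness, at the cost of a factor $2^{|L|}$, we may integrate only over the part $B^+$ of $B(p,3\rho)$ where $y_i>0$ for all $i\in L$. For $y\in B^+$, let $E_y$ be the event that (\ref{good1}) and (\ref{good2}) hold. We have $Q(y)\le n$ by (\ref{center}), so $P(E_y)\ge\frac34$ for large $\beta$.

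Join $y$ to $Y$ as follows. For $0\le\theta\le\pi/2$, with $c=\cos\theta$ and $s=\sin\theta$, put
$$Z_i(\theta):=cy_i+sY_i\quad(i\in J),\qquad Z_i(\theta):=\sqrt{c^2y_i^2+s^2Y_i^2}\quad(i\in L).$$
Then $Z^2=c^2y^2+s^2Y^2+2cs(yY)_J$. On $E_y$ the path therefore stays in $B(p,4\rho)$, and its velocity satisfies $|\dot Z|^2\le|y|^2+|Y|^2\le4$. With probability at least $\frac12$, the median $m_p$ lies between $g(y)$ and $g(Y)$. Hence
\begin{equation}\label{median}
(g(y)-m_p)^2\le4E\big[1_{E_y}(g(y)-g(Y))^2\big]\le8\pi\int_0^{\pi/2}E\big[1_{E_y}\chi(Z(\theta))\big]d\theta,
\end{equation}
where $\chi:=|\nabla g|^21_{B(p,4\rho)}$.

Fix $\theta\in(0,\pi/2)$. On $J$ we have $\dot Z=-sy+cY$, so on $E_y$,
$$Q(\dot Z)-Q(Y)=s^2(Q(y)-Q(Y))-2cs\sum_{i\in J}y_iY_i/q_i\le2\beta^{2/3}.$$
The density $\gamma$ of $Y_J$ thus satisfies $\gamma(Y_J)\le e^{\beta^{2/3}}\gamma(\dot Z_J)$ on $E_y$. The map $(y_J,Y_J)\mapsto(Z_J,\dot Z_J)$ is a rotation and preserves Lebesgue measure.

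For each coordinate in $L$ we use that, for measurable $\phi\ge0$,
\begin{equation}\label{arc}
\int_0^2\!\!\int_0^2\phi\big(\sqrt{c^2u^2+s^2v^2}\big)\,du\,dv\le5\int_0^\infty\phi(z)\,dz .
\end{equation}
To see this, substitute $(cu,sv)$ and pass to polar coordinates. A circle about the origin meets $[0,2c]\times[0,2s]$ in an arc of length at most $\pi\min(c,s)$, and $\pi\min(c,s)/(cs)\le\pi\sqrt2<5$.

Now write the expectation as an integral and bound the density of $Y$ on $E_y$ by $\beta^{|L|}e^{\beta^{2/3}}\gamma(\dot Z_J)$. Enlarge the domain of integration to $\R^2$ for each $i\in J$ and to $[0,2]^2$ for each $i\in L$. Rotate, integrate out $\dot Z_J$, and apply (\ref{arc}). This gives
$$\int_{B^+}E\big[1_{E_y}\chi(Z(\theta))\big]dy\le e^{\beta^{2/3}}(5\beta)^{|L|}\int_{\R^n}\chi(z)\,dz .$$
Together with (\ref{median}), this proves (iii). \hfill $\Box$

\bigskip

\noindent \textbf{Lemma 4.2} Let $\delta\ge0$. Suppose that the relative interior of $P^n$ is divided into $k$ classes, and that any two points $p,p'$ of one class are joined by a path in the relative interior on which $\Psi\ge\min(\Psi(p),\Psi(p'))-\delta$. Then
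$$\lambda_{k+1}\ge e^{-\beta\delta-o(\beta)}.$$

\noindent \textbf{Proof:} Let $\mathcal N$ be the set of empirical distributions of $T:=\lceil4\rho^{-2}\log(2n)\rceil$ species, with repetitions allowed. Then $|\mathcal N|\le n^T\preceq1$. Sampling from $p$ and using Hoeffding's inequality shows that each $p\in P^n$ is within $\rho/2$ of $\mathcal N$ in $\|\cdot\|_M$. Assign $a\in\mathcal N$ to the class of the point $a^*$ of Lemma 4.1(ii). Let $U_j$ be the union of the sets $B(a,\rho)$ over the $a$ assigned to class $j$. The sets $U_j$ cover $\Sigma(\rho/2)$, where
$$\Sigma(t):=\{y\in\R^n:1-t\le|y|^2\le1+t\}.$$

Put $\nu(dy):=e^{\beta f(y^2)}dy$ on $\R^n$. Extend functions on $S^n$ to be constant on rays. The span of the first $k+1$ even eigenfunctions contains a $g\ne0$ with $\int_{U_j}g\,d\nu=0$ for all $j$. Put
$$\mathcal E:=\int_{\Sigma(4\rho)}|\nabla g|^2d\nu,\qquad \omega(p):=e^{\beta f(p)}V(p)=(2\pi e)^{n/2}e^{\beta\Psi(p)}.$$
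By Lemma 4.1(iii) and (\ref{lip}),
\begin{equation}\label{local}
\int_{B(a,3\rho)}(g-m_a)^2d\nu\preceq\mathcal E\qquad(a\in\mathcal N).
\end{equation}
Suppose that $p\in P^n$ is within $2\rho$ of both $a,a'\in\mathcal N$. Then $B(p,\rho)$ lies in $B(a,3\rho)\cap B(a',3\rho)$, and $\omega(p)\preceq\nu(B(p,\rho))$ by Lemma 4.1(i). Hence
\begin{equation}\label{link}
\omega(p)(m_a-m_{a'})^2\preceq\mathcal E .
\end{equation}

Fix a class $j$ with $U_j\neq\emptyset$. Among the points of $\mathcal N$ assigned to it, choose $b$ with $\omega(b^*)$ largest, and let $a$ be any of them. By hypothesis there is a path from $a^*$ to $b^*$ on which $\omega\ge e^{-\beta\delta}\omega(a^*)$. The closed $\|\cdot\|_M$-balls of radius $2\rho$ about $\mathcal N$ cover this path, which is connected. So there is a chain of distinct points of $\mathcal N$ from $a$ to $b$ in which consecutive balls meet on the path. Applying (\ref{link}) along this chain of length at most $|\mathcal N|$ gives
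$$\omega(a^*)(m_a-m_b)^2\preceq e^{\beta\delta}\mathcal E .$$
Also $\nu(B(a,\rho))\preceq\omega(a^*)$, by Lemma 4.1(ii) and (\ref{lip}). Combine these bounds with (\ref{local}) and sum over $a$. Since $g$ has mean zero on $U_j$,
$$\int_{U_j}g^2d\nu\le\int_{U_j}(g-m_b)^2d\nu\preceq e^{\beta\delta}\mathcal E .$$
At most $|\mathcal N|$ of the sets $U_j$ are nonempty, so $\int_{\Sigma(\rho/2)}g^2d\nu\preceq e^{\beta\delta}\mathcal E$.

Pass to polar coordinates on both sides. Both shells have thickness of order $\rho$. On them $|y|^{n-1}=e^{O(\rho\beta)}$, $f(y^2)=f(y^2/|y|^2)+O(\rho)$ and $|\nabla g|=|\nabla^*g|/|y|$. We obtain $\int g^2d\mu\preceq e^{\beta\delta}\int|\nabla^*g|^2d\mu$. The quotient (\ref{rayleigh}) of $g$ is at most $\lambda_{k+1}$, which proves the lemma. \hfill $\Box$

\bigskip

The rounding of Section 3 can lose too much entropy. We therefore round only the mass that a species holds in excess of a large multiple of $1/n$. If there is too little such mass, we round almost all of it. What remains is spread out, and can be classified into a bounded number of types.\\

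\noindent \textbf{Theorem 4.1} Let $r\ge0$ and $h>h_r$. There are $K,\epsilon_0>0$, depending only on $\alpha,r,h$, such that for all $\epsilon\le\epsilon_0$, all $n\ge2$ and all $M\in\M^n_\alpha$,
$$N(M,\epsilon,h)\le Kn^r .$$
Moreover, $N(M,\epsilon,h)=1$ if $r=0$ or $n>3\epsilon^{-2}$.\\

\noindent \textbf{Proof:} First let $n>3\epsilon^{-2}=12\beta$. On a great circle, $f(y^2)$ is a trigonometric polynomial of degree at most $4$ with values in $[0,1]$. By Bernstein's inequality for such polynomials, its second derivative is at most $8$. The sphere has Ricci curvature $n-2$. The Bakry--\'Emery criterion \cite{BGL} says that $\mathrm{Ric}-\mathrm{Hess}\,U\ge\varrho>0$ gives $\Delta+\nabla U\cdot\nabla$ a spectral gap of at least $\varrho$. Hence
$$\lambda_2\ge\frac{\epsilon^2}2(n-2-8\beta)\ge\frac14\qquad(\beta\ge1),$$
which settles this case.

Now let $n\le12\beta$. The function $H$ is concave and coordinatewise increasing on the positive orthant. For $r=0$, apply Lemma 4.2 with one class and straight paths. Lemma 3.1(i) allows $\delta=\frac12<4h$.

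For $r\ge1$, fix $\eta\in(0,1)$ with $\delta_r+9\eta<4h$. For an interior point $p$, write
$$p=d+v,\qquad d_i:=\min\Big(p_i,\frac1{\eta n}\Big).$$
Then $|d|^2\le1/(\eta n)$, and since $\log^+t\le t$,
\begin{equation}\label{entropy}
H(p)-H(d)=\frac1{2\beta}\sum_i\log^+(\eta np_i)\le\frac{\eta n}{2\beta}\le6\eta .
\end{equation}
Put $\ell:=\sigma_r$ if $\|v\|_1\ge\sigma_r$, and $\ell:=\eta\lfloor\|v\|_1/\eta\rfloor<\sigma_r$ otherwise. Apply Lemma 3.1(ii) to $p$ with $w=\ell v/\|v\|_1$, obtaining $\hat p$. If $\ell=0$, take $\hat p=p$ and the empty multiset of indices. Every point of the rounding path dominates $d$. By (\ref{entropy}), on this path
\begin{equation}\label{roundpsi}
\Psi\ge\Psi(p)-\frac{(1-\alpha)\sigma_r^2}{r}-6\eta .
\end{equation}

The squares of the eigenvalues of $M$ sum to at most $n^2$. So all eigenvalues are at most $n$, and at most $\eta^{-4}$ of them exceed $\eta^2n$. Let $\Pi$ be the orthogonal projection onto the span of the corresponding eigenvectors. The vector $\Pi d$ lies in a ball of radius $(\eta n)^{-1/2}$ and dimension at most $\eta^{-4}$. Divide this ball into pieces of diameter at most $(\eta/n)^{1/2}$, with a number of pieces bounded in terms of $\eta$ only.

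Label $p$ by $\ell$, by the multiset $\{i_1,\dots,i_r\}$, and by the piece containing $\Pi d$. There are at most $Kn^r$ labels. Let $p,p'$ have the same label, and put $\Delta:=\hat p-\hat p'$. We bound the amount by which $f$ falls below its chord on the segment from $\hat p$ to $\hat p'$.

If $\ell=\sigma_r$, then $\|\Delta\|_1\le2(1-\sigma_r)$. By Lemma 3.1(i), the amount is at most $(1-\sigma_r)^2/2$.

If $\ell<\sigma_r$, then $\|v-w\|_1\le\eta$, and likewise for $p'$. Thus $\|\Delta-(d-d')\|_1\le2\eta$. Moreover,
$$(d-d')^TM(d-d')\le n|\Pi(d-d')|^2+\eta^2n|d-d'|^2\le3\eta .$$
Both $\Delta$ and $d-d'$ have $\ell_1$-norm at most $2$, so $\Delta^TM\Delta\le3\eta+8\eta$. The amount equals $t(1-t)\Delta^TM\Delta$ at parameter $t$, and is at most $3\eta$.

In both cases, concavity of $H$, (\ref{roundpsi}) and (\ref{opt}) give a path from $p$ to $p'$ on which
$$\Psi\ge\min(\Psi(p),\Psi(p'))-\delta_r-9\eta .$$
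Lemma 4.2 completes the proof. \hfill $\Box$

\bigskip

When $n\epsilon^2$ is small, the two counts can be compared directly.\\

\noindent \textbf{Corollary 4.1} For $0<h'<h$ there is $c=c(h,h')>0$ such that $N(M,\epsilon,h)\le W(F,h')$ whenever $M\in\M^n_0$ and $n\epsilon^2\le c$.\\

\noindent \textbf{Proof:} Choose $x^1,x^2,\dots$ successively, each maximizing $f$ among the points that are $h'$-separated from all earlier ones. These sets of points are compact, since failure of separation is an open condition. The process stops after at most $W(F,h')$ steps, a finite number by Theorem 3.1. Put $p$ in class $j$ if $j$ is the first index for which $p$ is not separated from $x^j$. Then $f(x^j)\ge f(p)$. Any two points $p,p'$ of class $j$ are therefore joined, through $x^j$, by a path on which $f>\min(f(p),f(p'))-4h'$.

For interior $p,p'$ and $\eta\in(0,1)$, move this path by $x\mapsto(1-\eta)x+\eta\1/n$ and join its ends to $p,p'$ by segments. By (\ref{lip}), this lowers the bound on $f$ by at most $6\eta$. On $P^n$ the concave function $H$ is largest at $\1/n$. So it does not decrease along the segments from $p$ and $p'$, and on the moved path $H\ge H(\1/n)-2n\epsilon^2\log(1/\eta)$. Lemma 4.2 applies with $\delta=4h'+6\eta+2c\log(1/\eta)$. Choose first $\eta$ and then $c$ small, noting that $\beta\ge1/(2c)$. \hfill $\Box$

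\section{Long-lived states on large graphs}

We now construct graphs that attain the exponent $r$. We need many large cliques, each of which is hard to invade. The next lemma is essentially the construction of Gowers and Janzer \cite{GJ}, with lattice points in place of random points on a sphere. We include the proof because we need a slightly stronger property than their Theorem 1.2 states.\\

\noindent \textbf{Lemma 5.1} Let $1\le r<s$. There is $K=K(r,s)$ such that for all large $n$, some graph on $n$ vertices has a family $\mathcal C$ of at least $n^re^{-K\sqrt{\log n}}$ cliques of size $s$ with the following property: for each $C\in\mathcal C$, every vertex outside $C$ has at most $r-1$ neighbors in $C$.\\

\noindent \textbf{Proof:} Let $a_i:=(1,i,\dots,i^{r-1})^T$ for $1\le i\le s$. Any $r$ of these vectors form a basis of $\R^r$. Put
$$d:=\lceil\sqrt{\log n}\,\rceil,\qquad b:=rs^{r-1},\qquad m:=\lfloor(n/s)^{1/d}/b\rfloor .$$
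As $Z$ ranges over the $d\times r$ matrices with entries in $\{1,\dots,m\}$, the matrix $Z^TZ$ takes at most $(dm^2)^{r^2}$ values. Let $\Gamma$ be a most frequent value. For large $n$ we have $m^d\ge n/(s(2b)^d)$ and $m\le e^{\sqrt{\log n}}$. So $\Gamma$ is taken at least
$$m^{dr}(dm^2)^{-r^2}\ge n^re^{-K\sqrt{\log n}}$$
times.

The vertices are the pairs $(i,u)$ with $1\le i\le s$, $u\in\{1,\dots,bm\}^d$ and $|u|^2=a_i^T\Gamma a_i$. There are at most $n$ of them, and we add isolated vertices to reach $n$. Join $(i,u)$ to $(j,v)$ if $i\ne j$ and $u^Tv=a_i^T\Gamma a_j$. Each $Z$ with $Z^TZ=\Gamma$ gives a clique $C_Z:=\{(i,Za_i):1\le i\le s\}$, and $C_Z$ determines $Z$.

Suppose that $(j,v)$ is adjacent to $(i,Za_i)$ for $r$ values of $i$. The corresponding $a_i$ span $\R^r$, so $v^TZa=a_j^T\Gamma a$ for all $a\in\R^r$. Taking $a=a_j$ gives $v^TZa_j=|v|^2=|Za_j|^2$. Thus $v=Za_j$, and $(j,v)\in C_Z$. \hfill $\Box$

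\bigskip

Let $A$ be the adjacency matrix of this graph, and $M=A+\alpha I$. For $C\in\mathcal C$ and $x\in P^n$, split the mass of $x$ into three parts. Let $t_C(x)$ be the sum of the $r-1$ largest coordinates in $C$, let $a_C(x)$ be the rest of the mass in $C$, and let $b_C(x)$ be the mass outside $C$. These are continuous functions of $x$. Define
$$D_C:=\{x\in P^n:a_C(x)>b_C(x)\}.$$

\noindent \textbf{Lemma 5.2} The sets $D_C$, $C\in\mathcal C$, are pairwise disjoint. The point $x_C$ lies in $D_C$ and is a strict local maximum of $f$, with $f(x_C)=1-(1-\alpha)/s$. On the boundary of $D_C$ relative to $P^n$, we have $f\le1-\delta_{r-1}$.\\

\noindent \textbf{Proof:} Distinct $C,C'\in\mathcal C$ share at most $r-1$ vertices, because a vertex of $C'\setminus C$ is adjacent to all of $C\cap C'$. Hence $a_C(x)\le\sum_{i\in C\setminus C'}x_i\le b_{C'}(x)$. A point of $D_C\cap D_{C'}$ would satisfy $a_C>b_C\ge a_{C'}>b_{C'}\ge a_C$, which is impossible.

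For $x\in P^n$,
\begin{equation}\label{nonedges}
1-f(x)=(1-\alpha)|x|^2+2\sum_{i<j,\ A_{ij}=0}x_ix_j .
\end{equation}
So $f$ is strictly concave on the face spanned by $C$, with the stated maximum at $x_C$. At $x_C$, each species outside $C$ has payoff at most $(r-1)/s<f(x_C)$. Thus $x_C$ is a strict local maximum. It lies in $D_C$ because $a_C(x_C)>0=b_C(x_C)$.

The non-neighbors in $C$ of any vertex outside $C$ carry mass at least $a_C(x)$. By (\ref{nonedges}) and the Cauchy--Schwarz inequality,
$$1-f(x)\ge\frac{(1-\alpha)t_C^2}{r-1}+2a_Cb_C ,$$
where for $r=1$ we have $t_C=0$ and omit the first term. On the boundary of $D_C$ we have $a_C=b_C=(1-t_C)/2$. There the right side is at least $\delta_{r-1}$, by (\ref{opt}) if $r\ge2$ and directly if $r=1$. \hfill $\Box$

\bigskip

\noindent \textbf{Theorem 5.1} Let $r\ge1$ and $0<h<h_{r-1}$. There are $K,c>0$, depending only on $\alpha,r,h$, such that for all large $n$ there is a graph on $n$ vertices for which $M=A+\alpha I$ has the following properties.
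\begin{itemize}
\item[(i)] There are at least $n^re^{-K\sqrt{\log n}}$ pairwise $h$-separated strict local maxima of $F$.
\item[(ii)] They lie in disjoint relatively open sets, each with lifetime at least $e^{h/\epsilon^2}$ whenever $n\epsilon^2\le c$. In particular, $N(M,\epsilon,h)\ge n^re^{-K\sqrt{\log n}}$ for such $\epsilon$.
\end{itemize}

\noindent \textbf{Proof:} Put $\eta:=(\delta_{r-1}-4h)/5$, and use Lemma 5.1 with $s>\max(r,1/\eta)$. Then $f(x_C)\ge1-\eta$. A path from $x_C$ to $x_{C'}$ meets the boundary of $D_C$, so (i) follows from Lemma 5.2.

Take a smooth $\phi:\R\to[0,1]$ with $|\phi'|\le2/\eta$ that vanishes below $1-\delta_{r-1}+\eta$ and equals $1$ above $1-\delta_{r-1}+2\eta$. By Lemma 5.2, the function
$$g(y):=1_{D_C}(y^2)\,\phi(f(y^2))$$
is smooth, even and supported in $\{y:y^2\in D_C\}$. The gradient of $f(y^2)$ has norm at most $4$ on $S^n$, so
$$\int|\nabla^*g|^2d\mu\le64\eta^{-2}e^{\beta(1-\delta_{r-1}+2\eta)}.$$
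On the cap of geodesic radius $\eta/4$ about $\sqrt{x_C}$ we have $f(y^2)\ge1-2\eta>1-\delta_{r-1}+2\eta$. The image of this cap in $P^n$ is connected and misses the boundary of $D_C$, so $g=1$ on the cap. The sphere is covered by $(K_0/\eta)^n$ caps of this radius, with $K_0$ absolute. Hence $\int g^2d\mu\ge(\eta/K_0)^ne^{\beta(1-2\eta)}$, and
$$\lambda(D_C)\le32\epsilon^2\eta^{-2}(K_0/\eta)^ne^{-\beta(4h+\eta)}.$$
This is at most $e^{-4h\beta}$ if $n\epsilon^2\le c$ and $c$ is small enough. \hfill $\Box$

\bigskip

\noindent \textbf{Corollary 5.1} Let $r\ge1$. Each statement below holds whether $M$ ranges over $\M^n_\alpha$ or only over the matrices $A+\alpha I$ of graphs.
\begin{itemize}
\item[(i)] If $h_r\le h<h_{r-1}$, then $\max_MW(F,h)=n^{r+o(1)}$ as $n\to\infty$.
\item[(ii)] If $h_r<h<h_{r-1}$, then $\max_{n,M}N(M,\epsilon,h)=\epsilon^{-2r+o(1)}$ as $\epsilon\downarrow0$.
\item[(iii)] $\lim_{\epsilon\downarrow0}\epsilon^2\log\sup_{n,M}\lambda_2^{-1}=\frac18$.
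\end{itemize}

\noindent \textbf{Proof:} Part (i) combines Theorems 3.1 and 5.1. For (ii), Theorem 4.1 gives the upper bound $K(3\epsilon^{-2})^r$, and Theorem 5.1 with $n=\lfloor c\epsilon^{-2}\rfloor$ gives the lower bound. For (iii), note that $h_0=\frac18$. Use Theorem 4.1 with $r=0$, and Theorem 5.1 with $r=1$ and a large fixed $n$. \hfill $\Box$

\bigskip

The first three steps are as follows.
\begin{center}
\begin{tabular}{c|c|c}
range of $h$, all of $\M^n_0$ & range of $h$, $M=A+\frac12I$ & $\max_{n,M}N(M,\epsilon,h)$\\ \hline
$(1/12,\,1/8)$ & $(1/16,\,1/8)$ & $\epsilon^{-2+o(1)}$\\
$(1/16,\,1/12)$ & $(1/24,\,1/16)$ & $\epsilon^{-4+o(1)}$\\
$(1/20,\,1/16)$ & $(1/32,\,1/24)$ & $\epsilon^{-6+o(1)}$
\end{tabular}
\end{center}

Finally, we show that for the clique game the factor $e^{-K\sqrt{\log n}}$ in Theorem 5.1 cannot be replaced by a constant when $r\ge2$ and $h>h_r$. We use the removal lemma \cite{RS}, \cite{EFR}: for fixed $k\ge3$, a graph on $n$ vertices with $o(n^k)$ cliques of size $k$ can be freed of all of them by deleting $o(n^2)$ edges.\\

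\noindent \textbf{Theorem 5.2} Let $M=A+\frac12I$ and $r\ge2$, so that $h_r=\frac1{8(r+1)}$. Uniformly over graphs on $n$ vertices, $W(F,h_r)=o(n^r)$ as $n\to\infty$. For each $h>h_r$ there is $c>0$ such that also $N(M,\epsilon,h)=o(n^r)$, uniformly over graphs and over $\epsilon$ with $n\epsilon^2\le c$.\\

\noindent \textbf{Proof:} By Corollary 4.1 it suffices to bound $W(F,h_r)$. If the support of $x$ contains a non-edge $\{i,j\}$, then $f$ is convex along $e_i-e_j$, and we can shrink the support without decreasing $f$. Once the support is a clique $C$, the function $f$ does not decrease along the segment to $x_C$. Moving points along such paths preserves separation. So we may assume that our separated set is $\{x_C:C\in\mathcal F\}$ for a family $\mathcal F$ of cliques.

Suppose that two cliques $C,C'$ of the graph contain a common set $R$ of size $r$. By (\ref{nonedges}), on the segment from $x_C$ to $(1-\sigma_r)x_C+\sigma_rx_R$ the function $f$ decreases by at most
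$$\frac{\sigma_r^2}{2}\Big(\frac1r-\frac1{|C|}\Big)<\frac{\sigma_r^2}{2r}.$$
The same holds for $C'$. By Lemma 3.1(i) and (\ref{opt}), there is then a path from $x_C$ to $x_{C'}$ on which
\begin{equation}\label{share}
f>\min(f(x_C),f(x_{C'}))-4h_r .
\end{equation}
Thus no two members of $\mathcal F$ share $r$ vertices. For fixed $s_0>r$, at most $\binom nr/\binom{s_0}r$ members therefore have size above $s_0$.

There are $O(n^{r-1})$ members of size below $r$. If two cliques of size $r$ share $r-1$ vertices, Lemma 3.1(i) joins them with a loss of at most $1/(2r^2)<4h_r$. So there are also $O(n^{r-1})$ members of size $r$.

Now fix $s$ with $r<s\le s_0$, and a set $T$ of $r-2$ vertices. Consider the sets $C\setminus T$ for $C\in\mathcal F$ with $|C|=s$ and $C\supset T$. They are edge-disjoint cliques of size $k:=s-r+2\ge3$. Let $G_T$ be the union of these cliques. Suppose that $G_T$ contains a further clique $X$ of size $k$. Its edges come from at least two members $C,C'$. Then $X\cup T$ is a clique of size $s$ that shares at least $r$ vertices with each of $C,C'$. All three cliques give the same value of $f$, so two applications of (\ref{share}) contradict the separation of $x_C$ and $x_{C'}$.

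Hence all cliques of size $k$ in $G_T$ are edge-disjoint, and there are at most $n^2=o(n^k)$ of them. By the removal lemma there are $o(n^2)$. Summing over $T$ and $s$ gives
$$|\mathcal F|\le\binom nr\Big/\binom{s_0}r+o(n^r).$$
Since $s_0$ is arbitrary, the theorem follows. \hfill $\Box$

\section{Conclusions and future research}

A symmetric game with bounded payoffs can have exponentially many stable states, but only polynomially many of them can have a given positive lifetime exponent. The degree of the polynomial is an integer that jumps at the values $h_r$, and graphs already attain it. Three questions remain.
\begin{enumerate}
\item At $h=h_r$ with $r\ge1$, we have found the exponent for the number of wells. For the number of slow eigenvalues we only know that it lies between $r$ and $r+1$. Deciding this would require control of the subexponential factors in Lemma 4.2.

\item We do not know whether Theorem 5.2 extends to all symmetric games, or Theorem 4.1 to the non-quadratic potentials of Section 3.

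\item Our examples need $n\epsilon^2\le c$, while no nonzero eigenvalue is slow once $n\epsilon^2>3$ and $\epsilon$ is small. The exponent as a function of both $h$ and $n\epsilon^2$ is unknown between these ranges.
\end{enumerate}

\end{document}
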